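# A Short Proof of the Bernstein Approximation Theorem for Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex constraints perturbed affinely by independent bounded random variables whose distributions are only partly known; perturbations that multiply non-affine functions are assumed nonnegative. Nemirovski and Shapiro proved that the Bernstein approximation of the resulting chance constrained problem is conservative and convex, and is efficiently solvable when its data are efficiently computable. We obtain the first two claims, in a few lines each, from one description of the epigraph of the constraint function. The same description reduces the third claim, in the usual oracle model with bounded data, to the ellipsoid method. We also give an elementary proof, with a smaller constant, of their bound on the conservatism of the approximation for centered bounded perturbations with variances bounded below.

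**Key words:** chance constraints, Bernstein approximation, ambiguity, convex programming, acceptance sets.

## 1 Introduction

The subject of this paper is the ambiguously chance constrained problem

$$\operatorname*{Min}_{x\in X} f(x)\ \text{ subject to }\ \mathrm{Prob}_P\{F_i(x,\xi)\le 0,\ i=1,\dots,m\}\ge 1-\alpha\quad\forall P\in\mathfrak P, \tag{1.1}$$

where $X\subset\mathbb R^n$ is nonempty and convex, $\alpha\in(0,1)$, $\mathfrak P$ is a family of product distributions on $\mathbb R^d$, and

$$F_i(x,\xi)=f_{i0}(x)+\sum_{j=1}^d\xi_jf_{ij}(x).$$

The feasible set of (1.1) may be nonconvex, and the probabilities may be hard to compute. Pintér [13] proposed replacing them with exponential bounds. Nemirovski and Shapiro [12] showed that the scale parameter of these bounds can be optimized together with $x$. Their main result [12, Theorem 6.1] says that, under the assumptions recalled in section 2, the resulting *Bernstein approximation* is conservative, convex and efficiently solvable.

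In [12], convexity is reached through a chain of auxiliary functions. One starts from the convexity of the logarithmic moment generating function, usually proved by Hölder's inequality. One then maximizes over distributions, takes the perspective, and applies a composition rule, keeping track of the coordinates in which the outer function is monotone. The same route is followed, for a single discrete distribution, in [2, Theorem 3]. Conservativeness is derived in [12] from an analysis of when the infimum over the scale is attained.

Later work shortens or recasts parts of this argument. Ben-Tal, El Ghaoui and Nemirovski [4, Chapter 4] view the feasible set as the closure of a cone, built from a convex bound on the logarithmic moment generating function. Ahmadi-Javid [1] treats the optimized bound as a risk measure, the entropic value-at-risk, which dominates the quantile by Chernoff's inequality. Dommel and Pichler [8, Proposition 3.3] verify subadditivity directly for a wider class of risk measures, defined with a second auxiliary variable. To recover the theorem from their result, one must still eliminate that variable, incorporate the family $\mathfrak P$, and compose with $F_i$.

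Our proof replaces the auxiliary functions with one set, that of all $Z$ satisfying $\mathbb E_P[e^Z]\le\alpha_i$ for every $P\in\mathfrak P$. Joint convexity in the decision and the scale then becomes the single line (2.5), with ambiguity and non-affine $f_{ij}$ already included. We need neither Hölder's inequality nor the convexity of a logarithmic moment generating function, and there is no attainment analysis, duality, or second variable to eliminate.

The ingredients are classical. Describing a functional by its acceptance set is the method of [3], and our set is a shortfall acceptance set in the sense of Föllmer and Schied [9]. The identity $t_1K+t_2K=(t_1+t_2)K$ for convex $K$ [14, Theorem 3.2] is the set form of the perspective rule, and the weights behind it also appear in [8] and [12]. Our proof of conservativeness is essentially that of [1]. What we contribute is an arrangement of these ideas that removes most of the steps from an already fairly short argument.

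Section 2 proves the theorem. Section 3, which is independent of it, replaces the proof of the conservatism bound [12, Proposition 3.1], based on Talagrand's inequality, with a fourth moment computation. The Appendix treats the minimax statement [12, Lemma 6.1], whose nontrivial half is not needed for the theorem, either here or in [12].

## 2 Bernstein approximation of ambiguous chance constraints

### 2.1 Assumptions and construction

**Assumptions.** We impose two conditions on the data of (1.1).

**A1.** The family $\mathfrak P$ consists of the products $Q_1\times\dots\times Q_d$ with $Q=(Q_1,\dots,Q_d)\in\mathcal M$. Here $\mathcal M$ is a nonempty set of tuples of Borel probability measures on fixed compact sets $D_1,\dots,D_d\subset\mathbb R$.

**A2.** The functions $f$ and $f_{ij}$ are real valued and convex on $X$. Let $J$ be the set of $j\ge1$ for which some $f_{ij}$ is not affine. For $j\in J$ and $Q\in\mathcal M$, the measure $Q_j$ is supported on $\mathbb R_+$.

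These are assumptions B1 and B2 of [12], without the requirement that $\mathcal M$ be convex and weakly closed. For $j\in J$ we replace $D_j$ with $D_j\cap\mathbb R_+$, and we put $\Xi=D_1\times\dots\times D_d$. Then *$F_i(\cdot,\xi)$ is convex for every $\xi\in\Xi$*, since each of its terms is.

The claim about efficiency assumes efficiently computable functions and a computationally tractable $X$. These terms are left informal in [12], and we give them their usual meaning in the real arithmetic oracle model (cf. [6, Chapter 5]).

**A3.** Oracles return a value and a subgradient of $f$, of each $f_{ij}$, and of the function $\widehat\Psi$ below; for an affine function they return its gradient. The set $X$ is compact, has a separation oracle, contains a ball of radius $r>0$, and lies in the ball of radius $R$ about the origin. We have $|f|\le V$ on $X$ and $|F_i|\le V$ on $X\times\Xi$. The numbers $r$, $R$ and $V\ge1$ are known.

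**The approximation.** Fix $\alpha_i>0$ with $\sum_i\alpha_i\le\alpha$, and regard $\ell_i:=\log(1/\alpha_i)>0$ as part of the data. With $z^i[x]=(f_{i1}(x),\dots,f_{id}(x))$ and $t>0$, define

$$\widehat\Psi(z):=\sup_{Q\in\mathcal M}\sum_{j=1}^d\log\int e^{z_ju}\,dQ_j(u),\qquad g_i(x,t):=f_{i0}(x)+t\,\widehat\Psi(t^{-1}z^i[x])+\ell_it. \tag{2.1}$$

The Bernstein approximation of (1.1) is the program

$$\operatorname*{Min}_{x\in X}f(x)\ \text{ subject to }\ G_i(x):=\inf_{t>0}g_i(x,t)\le0,\quad i=1,\dots,m. \tag{2.2}$$

By independence,

$$g_i(x,t)=t\log\Big(\alpha_i^{-1}\sup_{P\in\mathfrak P}\mathbb E_P\big[e^{F_i(x,\xi)/t}\big]\Big). \tag{2.3}$$

Since $F_i(x,\cdot)$ is bounded on $\Xi$, both $g_i$ and $G_i$ are finite. Now let

$$K_i:=\big\{Z:\Xi\to\mathbb R\ \text{ Borel}\ :\ \mathbb E_P[e^Z]\le\alpha_i\ \text{ for all }P\in\mathfrak P\big\}.$$

The exponential is convex and increasing, so $K_i$ is convex and contains every Borel function lying below one of its members. For $t>0$ and $s\in\mathbb R$, formula (2.3) says that

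$$g_i(x,t)\le s\quad\Longleftrightarrow\quad F_i(x,\cdot)-s\in tK_i. \tag{2.4}$$

From this equivalence we derive the theorem of Nemirovski and Shapiro.

**Theorem 2.1** *Under* A1 *and* A2 *the following hold.*

(i) *Every feasible solution of* (2.2) *is feasible for* (1.1).

(ii) *Each $g_i$ is convex on $X\times(0,\infty)$ and each $G_i$ is convex on $X$. Thus* (2.2) *is a convex program.*

(iii) *Suppose also that* A3 *holds, and let $\varepsilon\in(0,1]$. One can either conclude correctly that* (2.2) *is infeasible, or find $x\in X$ with $G_i(x)\le\varepsilon$ for all $i$ and $f(x)\le\mathrm{Opt}+\varepsilon$, where $\mathrm{Opt}$ is the optimal value of* (2.2). *The number of oracle calls and arithmetic operations is polynomial in $n$, $m$, $d$, $\log(2R/r)$ and $\log(2V/\varepsilon)$.*

**Proof of (i).** Let $x$ be feasible for (2.2), and let $s>0$. Then $g_i(x,t)\le s$ for some $t>0$, so $Z=(F_i(x,\cdot)-s)/t$ lies in $K_i$. For every $P\in\mathfrak P$,

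$$\mathrm{Prob}_P\{F_i(x,\xi)>s\}=\mathrm{Prob}_P\{Z>0\}\le\mathbb E_P[e^Z]\le\alpha_i.$$

Let $s\downarrow0$ and sum over $i$. ■

**Proof of (ii).** Let $s_k=g_i(x_k,t_k)$ for $k=1,2$, and let $(x,t,s)=\sum_k\lambda_k(x_k,t_k,s_k)$ be a convex combination. By the convexity of $F_i(\cdot,\xi)$ and by (2.4),

$$F_i(x,\cdot)-s\ \le\ \sum_k\lambda_k\big(F_i(x_k,\cdot)-s_k\big)\ \in\ \lambda_1t_1K_i+\lambda_2t_2K_i\ \subset\ tK_i. \tag{2.5}$$

The last inclusion holds because $K_i$ is convex and the weights $\lambda_kt_k/t$ sum to one. Hence $F_i(x,\cdot)-s\in tK_i$, that is, $g_i(x,t)\le\sum_k\lambda_kg_i(x_k,t_k)$. The left side is at least $G_i(x)$, so taking the infimum over $t_1,t_2$ gives $G_i(x)\le\sum_k\lambda_kG_i(x_k)$. ■

**Remark 2.1** So far, compactness of the $D_j$ has served only to make $g_i$ and $G_i$ finite. It is enough to assume that $\widehat\Psi$ is finite, since Jensen's inequality then gives $G_i(x)\ge\mathbb E_P[F_i(x,\xi)]>-\infty$. Thus the proofs of (i) and (ii) also cover the unbounded perturbations of [12, section 3 and Remark 6.1].

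### 2.2 Solving the approximation

In [12], efficient solvability is regarded as a standard consequence of convexity and computability, so the proof there ends at the point we have now reached. We supply the details because $t$ ranges over an open, unbounded interval. We use the standard guarantee for the ellipsoid method (see [6, Chapter 5]).

> **(E)** Let $Y\subset\mathbb R^N$ be a convex compact set with a separation oracle, containing a ball of known radius $r'$ and lying in the ball of known radius $R'$ about the origin. Let $h_0,\dots,h_m$ be convex functions on $Y$ with value and subgradient oracles, bounded in absolute value by a known $W$. Given $\delta>0$, the method either reports correctly that the system $h_1,\dots,h_m\le0$ has no solution in $Y$, or finds $y\in Y$ with $h_1(y),\dots,h_m(y)\le\delta$ and $h_0(y)\le h_0(y')+\delta$ for every solution $y'$. Its cost is polynomial in $N$, $m$, $\log(2R'/r')$ and $\log(2+W/\delta)$.

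**Proof of (iii).** For $t,u>0$ we have

$$|g_i(x,t)-\ell_it|\le V,\qquad g_i(x,t+u)\le g_i(x,t)+\ell_iu. \tag{2.6}$$

The first bound follows from (2.3). The second follows from (2.4), because the constant $-\ell_i$ lies in $K_i$ and $tK_i+uK_i\subset(t+u)K_i$.

Put $\delta=\varepsilon/3$ and apply (E) to

$$Y=X\times[\delta,V+2]^m,\qquad h_0(x,\tau)=f(x),\qquad h_i(x,\tau)=g_i(x,\tau_i/\ell_i)-2\delta.$$

We may take $r'=\min\{r,1\}$, $R'=R+\sqrt m\,(V+2)$ and $W=2V+4$.

If $x$ is feasible for (2.2), choose $t_i$ with $g_i(x,t_i)\le\delta$ and set $\tau_i=\ell_it_i+\delta$. By (2.6), $(x,\tau)\in Y$ and $h_i(x,\tau)\le0$ for all $i\ge1$. So a report of infeasibility is correct for (2.2), and a returned point satisfies $f\le\mathrm{Opt}+\delta$ and $G_i\le3\delta=\varepsilon$.

It remains to compute a subgradient of $g_i$ at $(x,t)$. Let $w=z^i[x]/t$ and $p\in\partial\widehat\Psi(w)$. Then

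$$g_i(x',t')\ge f_{i0}(x')+p^Tz^i[x']+t'\big(\widehat\Psi(w)-p^Tw+\ell_i\big),$$

with equality at $(x,t)$. For $j\in J$ the function $\widehat\Psi$ is nondecreasing in its $j$-th argument, so $p_j\ge0$. Replacing each $f_{ij}$ on the right with its linearization at $x$ therefore gives an affine minorant of $g_i$ that is exact at $(x,t)$. ■

**Remark 2.2** Suppose we know a point $x^\circ\in X$ with $G_i(x^\circ)\le-\eta<0$ for all $i$. If $x$ is the point found in (iii), then by (ii) the point $(\eta x+\varepsilon x^\circ)/(\eta+\varepsilon)$ is exactly feasible for (2.2), and hence for (1.1). Its objective value is at most $\mathrm{Opt}+\varepsilon+2V\varepsilon/\eta$.

## 3 How much does the approximation lose?

Consider one constraint and one known distribution. Following [12], we ask by what factor $\rho$ the noise must be amplified for the chance constraint to imply the Bernstein condition for the original noise. Our answer combines the fourth moment method (see Berger [7]) with Hoeffding's estimate [10]; estimates of the latter kind were applied to chance constraints in [5].

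**Proposition 3.1** *Let $\xi_1,\dots,\xi_d$ be independent, with $|\xi_j|\le\sigma_j$, $\mathbb E[\xi_j]=0$ and $\mathbb E[\xi_j^2]\ge4a^2\sigma_j^2$, where $a\in(0,1/2]$. Let*

$$0<\beta\le a^2/16,\qquad\rho\ge2a^{-2}\sqrt{2\log(1/\beta)}. \tag{3.1}$$

*For $z\in\mathbb R^{d+1}$ with $z_0\le0$, put $S=\sum_{j=1}^dz_j\xi_j$. If $\mathrm{Prob}\{z_0+\rho S>0\}\le\beta$, then*

$$\inf_{t>0}\Big[t\log\mathbb E\big[e^{(z_0+S)/t}\big]+t\log(1/\beta)\Big]\le0. \tag{3.2}$$

**Proof.** If $\sum_j\sigma_j^2z_j^2=0$, the infimum equals $z_0\le0$. Otherwise rescale $z$ so that this sum is $1$, which affects neither the hypothesis nor the conclusion. Then $|z_j\xi_j|\le1$ and $v:=\mathbb E[S^2]\in[4a^2,1]$. The summands are independent and centered, so

$$\mathbb E[S^4]\le3v^2+\sum_j\mathbb E[(z_j\xi_j)^4]\le3v^2+v\le4v.$$

The arithmetic-geometric mean inequality for $2|S|$, $2|S|$ and $S^4/4$ gives $3S^2\le4|S|+S^4/4$, whence $\mathbb E|S|\ge v/2$.

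Put $\mu=-z_0/\rho\ge0$, so that $\mathrm{Prob}\{S>\mu\}\le\beta\le v/64$. Since $\mathbb E[S]=0$, the Cauchy–Schwarz inequality yields

$$\frac v4\le\mathbb E[\max\{S,0\}]\le\mu+\mathbb E\big[|S|\mathbb 1_{\{S>\mu\}}\big]\le\mu+\sqrt{v\beta}\le\mu+\frac v8.$$

Thus $\mu\ge a^2/2$, and $-z_0=\rho\mu\ge\sqrt{2\log(1/\beta)}$.

Finally, bounding the exponential by its chord gives $\mathbb E[e^{z_j\xi_j/t}]\le\cosh(\sigma_jz_j/t)\le e^{\sigma_j^2z_j^2/(2t^2)}$. So the left side of (3.2) is at most

$$\inf_{t>0}\Big[z_0+\frac1{2t}+t\log(1/\beta)\Big]=z_0+\sqrt{2\log(1/\beta)}\le0.\qquad■$$

In [12, Proposition 3.1], the same conclusion is stated for

$$\beta<\frac{a^2}{24\log(1/a)},\qquad\rho=1+\frac{24\sqrt{\log(1/a)}}{a^2}\sqrt{2\log(1.02/\beta)}.$$

Since $\log(1/a)\ge\log2$, condition (3.1) admits a wider range of $\beta$ and a factor $\rho$ more than nine times smaller.

## Appendix

Each constraint of (2.2) uses one scale $t$ for all distributions. Lemma 6.1 of [12] shows, by compactness and von Neumann's minimax theorem, that this costs nothing when $\mathcal M$ is convex and weakly closed. A connectedness argument, of the kind used in elementary proofs of minimax theorems such as [11], needs only convexity.

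Fix $i$ and $x\in X$, and let $\theta(t,Q)$ be the value of $g_i(x,t)$ when $\mathcal M$ is replaced with $\{Q\}$.

**Lemma A.1** *Assume* A1 *and* A2, *and let $\mathcal M$ be convex. Then $G_i(x)\le0$ if and only if $\inf_{t>0}\theta(t,Q)\le0$ for every $Q\in\mathcal M$.*

**Proof.** Since $g_i(x,t)=\sup_Q\theta(t,Q)$, only the "if" part needs proof. Each $\theta(\cdot,Q)$ is convex by Theorem 2.1(ii), and satisfies (2.6) with $V=\max_\Xi|F_i(x,\cdot)|$. Fix $\gamma>0$. The sets $I_Q=\{t>0:\theta(t,Q)<\gamma\}$ are then nonempty intervals contained in $(0,(V+\gamma)/\ell_i)$.

We claim that there are no $u$, $Q$, $Q'$ with $I_Q\subset(0,u)$ and $I_{Q'}\subset(u,\infty)$. Suppose there were. By (2.1), each $\theta(t,\cdot)$ is concave and continuous along the segment $[Q,Q']$. Concavity gives $\theta(u,\cdot)\ge\gamma$ on the whole segment, so the interval of each of its points lies entirely to the left or entirely to the right of $u$. By continuity, these two cases split the segment into two nonempty relatively open sets, which is impossible.

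Let $t_*=\sup_Q\inf I_Q$ and $\delta>0$. Every $I_Q$ contains a point below $t_*+\delta$ by the definition of $t_*$, and a point above $t_*-\delta$ by the claim. Hence it meets $(t_*-\delta,t_*+\delta)$. By (2.6), $\theta(t_*+\delta,Q)\le\gamma+2\ell_i\delta$ for all $Q$, so $G_i(x)\le\gamma+2\ell_i\delta$. Let $\delta\downarrow0$ and then $\gamma\downarrow0$. ■
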